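# Finitely Generated Counter Free Languages of Threshold at Least Three Are Efficiently Learnable

Claude

*Autonomous unpublished manuscript*

Fix a finite alphabet $A$ and a number $k$. Call $L\subseteq A^*$ **counter free** with **threshold** $k$ if $ux^kv\in L\Leftrightarrow ux^{k+1}v\in L$ for all words $u,x,v$. Equivalently, $L$ is a union of classes of the congruence $\sim$ generated by the pairs $(x^k,x^{k+1})$. The quotient $A^*/{\sim}$ is a free Burnside monoid. Following Kracht [7], we write $\mathbb{RQ}_k(A)$ for the regular languages of this kind, and $[H]_k$ for the union of the classes that meet $H$. For finite $H$ we call $[H]_k$ **finitely generated**.

Kracht was interested in Kornai's thesis that natural languages are regular and have threshold 4. He showed that this class cannot be learned from positive data when $|A|>1$, and he asked whether finitely generated languages are regular. That question goes back to Brzozowski [2]. The answer is yes for $k\ge5$ by de Luca and Varricchio [3] (see also McCammond [10]), for $k\ge4$ by do Lago [8], and for $k\ge3$ by Guba [5]. A survey is [9]. These papers also show that $\sim$ is decidable. A learner needs more, namely a quick test and a small automaton. We know of no polynomial bound for either. The closest result is that of Plyushchenko and Shur [11], who decide $\sim$ in linear time for $k=2$ on two letters, provided one word is equivalent to an almost overlap-free word.

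In this note we prove such bounds. For every $k\ge3$, the word problem of $A^*/{\sim}$ is solvable in time $O(n\log n)$, and the class of a word of length $n$ has a deterministic automaton of size polynomial in $n$. For every $k\ge4$ we determine the nondeterministic state complexity of each class exactly. If its shortest word has length $n$, then $n+1$ states are necessary and sufficient. So closing a word under all pumping and unpumping costs no extra state. Efficient learnability of the finitely generated languages follows.

We do not obtain the exact bound for $k=3$. Nor do we settle $k=2$, where even regularity is open.

The rewriting system used below, with its trimming of the ends of powers, follows [3] and [8]. That each class has a unique shortest word is also part of the earlier theory. We give a self-contained treatment, because the bounds need the precise estimate in Proposition 2.

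From now on $k\ge3$, and constants may depend on $k$ and $A$. Positions lie between letters: $w[i,j]$ has length $j-i$, and "letter $i$" is $w[i,i+1]$. The two-sided infinite repetition of $x$ is $x^\infty$. We use three standard facts, in which $x$ is primitive.

- Two factors of period $p$ that overlap in at least $p$ letters have a union of period $p$.
- Two occurrences in $x^\infty$ of a word of length at least $|x|$ are a multiple of $|x|$ apart.
- A factor of $x^\infty$ with a period $p<|x|$ is shorter than $|x|+p$ (Fine and Wilf [4]).

**Definition 1** *We define the **long** words of **rank** $q$ by induction on $q$. Suppose that they are known for all ranks $p<q$.*

*A **redex** of rank $p$ is a word $xs$ of period $p$, where $|x|=p$ and $s$ is long of rank $p$.*

*Letter $i$ of $w$ is **left idle** with rank $p$ if, for some $j$, the word $w[i+1,j]$ is long of rank $p$ and $w[i,j]$ has period $p$. We call $w[i+1,j]$ a **witness**. **Right idle** is the mirror notion.*

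*A **base** of length $q$ is a primitive word $x$ of that length such that $x^\infty$ contains no redex of rank less than $q$.*

*The long words of rank $q$ on this base are the factors of $x^\infty$ of length at least $kq$, and the words obtained from them by repeatedly removing a left idle first letter or a right idle last letter. The letter must be idle in the current word, with rank less than $q$.*

For example, let $k=4$ and $x=(\mathtt{ab})^4\mathtt{ac}$. Then $x^4$ stays long when its first letter is removed, the witness being $(\mathtt{ba})^4$.

A long word stays long when it is extended inside $x^\infty$, by induction on the number of removals. An interval is a **left $p$-zone** if each of its letters is left idle with some rank at most $p$. Right zones are defined likewise. Zones may be empty.

**Proposition 2** *A long word $s$ of rank $p$ has length at least $(k-1)p$, and its prefix of length $|s|-(k-2)p$ has no period less than $p$.*

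The proof is by induction on the rank and takes three lemmas. In them we assume the proposition below some $q$, and consider only ranks below $q$.

For $s$ long of rank $p$, let $s^-$ be its prefix of length $|s|-p$, which is also a suffix. By assumption $|s^-|\ge p$, and $s^-$ has no period less than $p$. A **mark** is a long word with no proper factor that is long of the same rank. A **run** of rank $p$ is a maximal interval of period $p$ that contains a long word of rank $p$. If $g$ is a mark of rank $p$, then minimality gives the following.

$$\text{Within } g^-\text{, the first letter is not left idle and the last is not right idle, with any rank}\le p.\tag{1}$$

**Lemma 3** *Let $[c,a]$ be a left $p$-zone and $g$ a mark of rank $p$. An occurrence of $g^-$ that begins at $i$, where $c\le i<a$, lies in a run of rank $p$ that has a mark beginning at or after $a$.*

**Proof.** Take a witness of rank at most $p$ for letter $i$. By (1) it extends beyond $g^-$. So its rank is a period of $g^-$, and must be $p$. Thus $g^-$ lies in a run of rank $p$ with a mark beginning after $i$. If that mark begins before $a$, repeat the argument. □

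We often use this as follows. Let $[c,a]$ be nonempty, and let $p$ be least such that it is a left $p$-zone. Then one of its letters has a witness of rank $p$. Hence some run of rank $p$ contains letter $a-1$ and a mark beginning at or after $a$.

**Lemma 4** *Let $w$ contain no redex of rank at most $p$, and let $w[a,b]$ be long of rank $p$ on the base $x$. Suppose that $[c,a]$ is a left $p$-zone and $[c-1,a]$ is not. Then $w[c-1,c+p]$ is not a factor of $x^\infty$.*

**Proof.** We use induction on $p$. Suppose that $w[c-1,c+p]$ is such a factor. Move $a$ to the left for as long as $w[a,b]$ keeps period $p$. The letters passed are left idle, so still $c\le a$. If $c=a$ we could move once more, so $c<a$.

Let $r$ be least such that $[c,a]$ is a left $r$-zone. There is a long word $h=w[a,j]$ of rank $r$ such that $w[a-1,j]$ has period $r$. By the choice of $a$ we have $r<p$, and hence $j<b$.

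Extend $w[a,b]$ and $w[c-1,c+p]$ with period $p$ to two-sided infinite words $\xi$ and $\zeta$. Both are shifts of $x^\infty$. Let $e$ be letter $a-1$ of $\xi$. It differs from letter $a-1$ of $w$, so it does not continue the period of $h$ to the left. The induction hypothesis, applied to $h$, gives:

$$\text{In }\zeta\text{, an occurrence of a factor of } h \text{ that begins before } c \text{ ends before } c+r.\tag{2}$$

For a prefix $f$ of $h$, say that an occurrence of $ef$ in $\zeta$ *straddles* $c$ if its part $f$ begins before $c$ and ends after $c$. We choose $f$ so that $h^-$ is a prefix of $f$ and no occurrence of $ef$ straddles $c$.

If no occurrence of $eh$ straddles $c$, take $f=h$. Otherwise fix one that does, and let $f$ be the part of $h$ before $c$. By (2), $|f|>|h|-r\ge r$. Suppose that $ef$ had a straddling occurrence, with $f$ beginning at $i$. Its letter $e$ lies inside the fixed copy of $h$, so its part $f$ overlaps that copy in fewer than $r$ letters. Together with (2) this gives
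$$c+|h|-|f|-i<r,\qquad i+|f|<c+r.$$
Adding these we get $|h|<2r$, which is false.

By periodicity, no occurrence of $ef$ straddles $c+p$ either. Consider the occurrences in $\zeta$ whose part $f$ begins at some $i$ with $c\le i<c+p$. They lie within $[c-1,c+p]$, so they are occurrences in $w$. We claim that $i>a$ for each of them.

The letter $e$ excludes $i=a$. Suppose that $i<a$. The word $f$ contains $g^-$ for some mark $g$ of rank $r$. If this $g^-$ begins before $a$, then Lemma 3 puts $f$ in a run of rank $r$ that covers $[a,a+r]$. Otherwise $f$ itself covers $[a,a+r]$. In both cases $w[i,j]$ has period $r$. Since $f$ occurs at $i$ and at $a$, the distance $a-i$ is a multiple of $r$. Then $w[a-r,j]$ is a redex. This proves the claim.

So all these occurrences lie in $[a,c+p]$, where $\zeta$ agrees with $\xi$, and they have $a<i<a+p$. But $\xi$ has a further occurrence with $i=a$. Thus $ef$ occurs more often per period in $\xi$ than in its shift $\zeta$, which is absurd. □

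**Lemma 5** *Let $\xi=x^\infty$ for a base $x$ of length $q$. Let $[a,b]$ be a right $(q-1)$-zone and $[b,c]$ a left $(q-1)$-zone of $\xi$. Then $c-a\le q$, and $\xi[c,a+2q]$ has no period less than $q$.*

**Proof.** If $a=c$, apply Fine and Wilf. Otherwise let $p$ be least such that both intervals are $p$-zones. By symmetry we may assume that the left zone needs rank $p$. Increasing $c$ only strengthens the assertion, so we may assume that a mark $g$ of rank $p$ begins at $c$. Put $c=0$, $m=|g|$ and $\beta=a+q$. We first show:

$$\text{If } g \text{ occurs at } t<q, \text{ then } t+m-p\le\beta.\tag{3}$$

The interval $[t,q]$ is not a left $p$-zone. Otherwise Lemma 3 would put the copies of $g$ at $t$ and $q$ in one run, which would contain a redex. So the longest left $p$-zone $[c',q]$ has $t<c'\le b+q$. By Lemma 4, $t+m<c'+p$. Hence the copy of $g^-$ at $t$ ends before $b+q$.

Suppose that it ends after $\beta$. Then its last letter lies in the right $p$-zone $[a+q,b+q]$. By (1), the witness begins before $t$, and so it has rank $p$. The rest of $g$ extends this witness by more than a period, which gives a redex. This proves (3).

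With $t=0$ we get $\beta\ge m-p\ge p$. This gives the first assertion, and shows that $\xi[0,\beta]$ begins with $g^-$.

Now suppose that $\xi[0,q+\beta]$ has a period $n<q$, and put $d=q-n$. Then
$$\xi[d,d+\beta]=\xi[q,q+\beta]=\xi[0,\beta].$$
If $m>d+\beta$, then $0<d<p$ and $g^-$ occurs in $g$ at both $0$ and $d$, which is impossible. So $m\le d+\beta$, that is, $n+m\le q+\beta$. Therefore $g$ occurs at $n$, and (3) gives $\beta\ge n$. Now $\xi[0,q+\beta]$ has length at least $q+n$, contrary to Fine and Wilf. □

**Proof of Proposition 2.** Let $s=\xi[i,j]$ be long of rank $q$. If $|s|\ge kq$, use Fine and Wilf. Otherwise the removed letters provide a left $(q-1)$-zone $[i',i]$ and a right $(q-1)$-zone $[j,j']$ with $j'-i'=kq$. Apply Lemma 5 to $[j-kq,i']$ and $[i',i]$. □

A **step** of rank $p$ replaces a redex $xs$ of rank $p$ by $s$. It may delete any $p$ consecutive letters of the redex, since the result is the same. A word without redexes is **reduced**.

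**Theorem 6** *For each $p$, the steps of rank at most $p$ are confluent, and they connect $x^{k+1}$ with $x^k$ whenever $|x|\le p$. Every word $w$ is equivalent to exactly one reduced word $\overline w$, which is the unique shortest word of its class.*

**Proof.** *Steps preserve $\sim$.* Write the redex as $xs=sx'$. If $|s|\ge k|x|$, then clearly $s\sim sx'$. Suppose that $s$ was obtained from $es$ by removing a left idle letter. By induction on the rank, a period can be put in front of the witness, so $s\sim ues$ for some word $u$. By induction on the number of removals, $s\sim ues\sim uesx'\sim sx'$. The other end is symmetric.

*Confluence.* Steps shorten words, so it suffices to compare two steps from the same word. We may take their redexes $l_1,l_2$ to be built on marks $g_1,g_2$, of ranks $p_1\ge p_2$. If $p_1=p_2$ and the redexes overlap in at least $p_1$ letters, the results agree.

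In every other case, neither redex contains the other, and the overlap is no longer than either mark. This is clear for $p_1=p_2$. For $p_1>p_2$, the definition of a base keeps $l_2$ out of $l_1$. The overlap has period $p_2$, so it is a proper prefix or suffix of $g_1$. If it were longer than $g_2$, an end letter of $g_1$ could be removed, contrary to minimality. Hence each step can delete letters outside the other redex, and the two steps commute.

*Powers.* We use induction on $|x|$. The assertion is immediate if $x$ is a base or a proper power. Otherwise $x^\infty$ contains a redex $l$ of rank $r<|x|$, and $|l|<|x|+r$. If $l$ occurs in $x$, shorten every copy of $x$.

If not, $l$ crosses a boundary between copies of $x$. By symmetry, let at least $r$ of its letters precede the boundary. Write $x=zy$ and $l=l_1yl_2$ with $|y|=r$. Since $l$ has period $r$, both $x$ and $l_1z$ end in $l_1$, and both $x$ and $zl_2$ begin with $l_2$. So every $xz^i$ ends in $l_1$ and every $z^ix$ begins with $l_2$. It follows that $x^{j+2}$ reduces to $xz^jx$.

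If $|l_1|\le|z|$, one more step gives $z^{j+2}y$. Otherwise $x$ has period $r$ and ends in $z$. Either way we reach $\alpha z^{j+2}y$, with $\alpha$ independent of $j$. Now apply the induction hypothesis to $z$.

Thus the steps generate $\sim$, and the last assertion follows. □

We turn to the bounds. A **repetition** is a maximal interval with least period $p$ and length at least $2p$. The **band** of a real number $P>0$ is the set of periods in $[P,4P/3)$.

**Lemma 7** *(a) Let $x$ be primitive of length $q$. If $x^\infty$ contains a long word of rank $p$ with $3q/4\le p<q$, then it contains a redex of rank at most $q/4$.*

*(b) There is a constant $C$ with the following property. In a word with no redex of rank less than $P$, at most $C$ repetitions with period in the band of $P$ begin in any interval of length $P$. The same holds for their ends.*

*(c) Let $xs$ be a redex. A factor of $\alpha s\beta$ or of $\alpha xs\beta$ that does not contain $s$ lies in the prefix $\alpha s$, in the suffix $s\beta$, or in $xs$.*

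**Proof.** (a) The long word is shorter than $q+p<3p$, so $k=3$. Let it begin at $0$ in $\xi=x^\infty$, and put $t=q-p$. Then $\xi[0,p]=\xi[p,2p]=\xi[-t,p-t]$. So $\xi[-t,p]$ has period $t$ and length $q\ge4t$. By Theorem 6 it contains a redex of rank at most $t$.

(b) Put $\delta=P/(k+2)$. Suppose that two such repetitions begin within $\delta$ of each other and have periods $p\le p'\le p+\delta$. They overlap in at least $2p-\delta$ letters. If $p=p'$, they coincide. Otherwise the first $\lceil p-\delta\rceil$ letters of the overlap have period $p'-p$. Since $p-\delta\ge(k+1)\delta$, Theorem 6 gives a redex of rank less than $P$. The bound follows by the pigeonhole principle.

(c) This holds because $xs$ begins and ends with $s$. □

**Lemma 8** *The word $\overline w$ can be computed in time $O(n\log n)$ on a random access machine, where $n=|w|$.*

**Proof.** We work in rounds $P=1,\,4/3,\,(4/3)^2,\dots$ At the start of a round, the current word has no redex of rank less than $P$. Two tables record which letters are left idle and which are right idle with such a rank. It suffices to carry out a round in time $O(n)$.

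All repetitions of a word can be listed in linear time (Kolpakov and Kucherov [6]). Keep those with period in the band of $P$. Two of them overlap in fewer than $3P$ letters, so their total length is $O(n)$ by Lemma 7(b).

Let $s=w[a,b]$ be one of them, a factor of $x^\infty$ with $|x|=p$. Test in linear time whether $w[a+p,b]$ has a period less than $p$. If so, $s$ contains no long word of rank $p$, by Proposition 2.

If not, every factor of $x^\infty$ with a period less than $p$ has a copy in $s$. Indeed, its translate beginning in $[a,a+p]$ must end before $b$. So $x^\infty$ has no redex of rank less than $P$. By Lemma 7(a), it has no long word with rank in $[P,p)$. Hence $x$ is a base. For the same reason, the left table on the first period of $s$ and the right table on its last period list exactly the idle letters of $x^\infty$ with rank less than $p$.

These letters have witnesses shorter than $2p$. So a factor of $x^\infty$ of length at least $2p$ is long exactly if it reaches length $kp$ when we add the longest left $(p-1)$-zone before it and the longest right $(p-1)$-zone after it. In time $O(|s|)$ we therefore find whether $s$ is a run and how many periods can be deleted from it. We also find which letters of the shortened run are idle with rank $p$.

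By Lemma 7(a), a long word with rank in the band lies in no run of rank less than $4P/3$ other than its own. So by Lemma 7(c), shortening one run preserves the other runs of the band, and creates no further run of rank less than $4P/3$. Also, no run of the band begins within the initial periods to be deleted from another. Hence all deletions can be made in one pass.

By Lemma 7(c) again, the left table stays correct if we drop its entries for those initial periods. For the right table we drop the entries for as many final periods. Entering the new idle letters completes the round. □

**Lemma 9** *A deterministic automaton for the class of $w$ can be computed in time polynomial in $|w|$.*

**Proof.** Let $S$ be the set of reduced words $u$ such that $uv\sim w$ for some $v$. Take $S$ as the set of states, with transitions $u\xrightarrow{e}\overline{ue}$ whenever the target is in $S$. Start at the empty word and accept at $\overline w$. This automaton accepts the class of $w$.

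If $u$ is reduced and $ue$ is not, then $ue$ ends in a redex. So $\overline{ue}$ is a prefix of $u$, and the remaining letters of $u$ are right idle. By induction on $|v|$, every $u\in S$ is a prefix of $\overline w$ followed by a right zone.

Suppose that $u$ leaves $\overline w$ at position $i$, and let $p$ be least such that the rest of $u$ is a right $p$-zone. By the mirror image of Lemma 3, $u$ prolongs a run of $\overline w$ of rank $p$ that ends at $i$. Let $x$ be its base. Since $u$ is reduced, it follows $x^\infty$ for fewer than $p$ further letters. Then it either stops or, by the same argument, prolongs a run of $x^\infty$ of smaller rank that ends at that point. This continues in the same way.

So the number $F(p)$ of continuations starting from a run of rank $p$ satisfies
$$F(p)\le p+\sum F(p'),$$
where the sum is over the runs of $x^\infty$, of ranks $p'<p$, that end within one period. By Lemma 7(a), all these ranks are below $3p/4$. By Lemma 7(b), at most $2C(4/3)^{j+1}$ of them lie in the band of $(3/4)^{j+1}p$. Choose $\gamma\ge2$ with
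$$\sum_{j\ge1}2C(4/3)^{j+1}(3/4)^{j\gamma}\le\tfrac12.$$
Then $F(p)\le p^\gamma$ by induction. So $S$ has polynomial size. Since $S$ is closed under prefixes, its members have polynomial length.

Finally, $S$ can be generated backwards from $\overline w$. If $\overline{ue}=u'$, then $ue$ is $u'$ followed by a suffix of $u'$, possibly empty. These candidates can be tested by Lemma 8. □

For the exact bound let $k\ge4$, so that long words of rank $p$ have length at least $3p$. The plan is to bend one period of each run into a cycle. The cycles must be placed so that they do not interfere.

We assign to each finite run $[a,b]$ of rank $p$ a **ring** $\{j,\dots,j+p-1\}$, by induction on $p$. Let $\xi$ be the periodic extension of the run. Take the least $j$ with $a+p\le j\le b-2p+1$ such that no ring of a run of $\xi$ of smaller rank contains both $j-1$ and $j$. The place of the ring depends only on the word that the run spells. Every point of the ring is at least $p$ away from both ends of the run.

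**Lemma 10** *Let $k\ge4$.*

*(a) Let $w[a,b]$ be long of rank $p$, and let $R$ be a run of rank $p'\le p$ that does not contain it. If the ring of $R$ has a point $z\le b-p$, then $R$ ends before $b$. If it has a point $z\ge a+p$, then $R$ begins after $a$.*

*(b) Any two rings in a word are disjoint or nested.*

*(c) The number $j$ in the definition exists.*

**Proof.** We prove the three parts together by induction on the rank.

(a) If $R$ reached $b$, it would cover $[b-p-p',b]$. For $p'<p$ this contradicts Fine and Wilf. For $p'=p$ it makes $R$ contain $[a,b]$. The other half is symmetric.

(b) Suppose that the rings of two distinct runs meet. By (a), one run lies strictly inside the other, so it is a run of smaller rank in the periodic extension of the other. By construction its ring crosses neither end of the larger ring.

(c) Suppose that every candidate is excluded. By (b) for smaller ranks, a single ring of $\xi$, of rank $p'<p$, contains $[a+p,b-2p]$. Shifting by $p$, we see that $\xi[a-p',\,b-3p+p']$ has period $p'$. So for $a\le i<b-3p+p'$, the letters $i$, $i-p'$ and $i+p-p'$ agree. Thus $\xi[a,b-2p]$ has period $p-p'$. As $k\ge4$, this contradicts Proposition 2. □

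Let $N_p(u)$ be the automaton with states $0,\dots,|u|$, initial state $0$ and final state $|u|$, which reads letter $i$ from $i$ to $i+1$. For each ring of rank at most $p$, add one transition from its last state to its first. It carries the same letter as the forward transition out of that last state.

For instance, let $k=4$ and $u=(\mathtt a^4\mathtt b)^4$. Then $N_5(u)$ has $\mathtt a$-loops at $1,6,11,16$ and a $\mathtt b$-transition from $9$ to $5$.

**Lemma 11** *Let $k\ge4$, and let $u$ have no redex of rank at most $p$. Then $N_p(u)$ accepts exactly the words that reduce to $u$ by steps of rank at most $p$.*

**Proof.** We use induction on $p$, the case $p=0$ being trivial. Let $U$ be the set of words obtained from $u$ by inserting periods into its runs of rank $p$.

By Lemma 7(c), a step of rank $p$, taken in either direction, preserves the absence of redexes of smaller rank. It also leaves the other runs of rank $p$ as they are. Hence, by confluence, a word reduces to $u$ by steps of rank at most $p$ exactly if it reduces to a member of $U$ by steps of smaller rank. So it remains to show that $N_p(u)$ accepts the union of the languages of $N_{p-1}(u')$ for $u'\in U$.

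Take a run $R=[a,b]$ of rank $p$ with ring $J$, and insert $r$ periods into it to get $u'$. We locate the rings of the other runs of rank at most $p$. Apply Lemma 10(a) to the long factors $u'[a+ip,b+ip]$, for $0\le i\le r$.

- The rings that meet the block $J+ip$ are exactly those that meet it in the periodic extension of $R$. By the choice of $J$, they are contained in the block.
- A ring to the left of all the blocks belongs to a run that ends before $b$. So these rings are the same in $u$ and $u'$.
- The rings to the right are likewise the same, up to a shift by $rp$.

Leave out the transition that belongs to $R$ itself. The automaton of $u'$ is then that of $u$, with the block $J$ repeated $r+1$ times. A block can be entered only at its first state and left only from its last. So the accepting paths for $u'$ correspond, with the same labels, to the accepting paths for $u$ that use the transition of $R$ exactly $r$ times. Treating the runs of rank $p$ one after another proves the assertion. □

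It remains to draw the conclusions for learning. A learner identifies $L$ in the limit if, on every enumeration of $L$, its guesses eventually settle on $L$. A **telltale** for $L$ in a class is a finite $D\subseteq L$ that is contained in no member of the class properly included in $L$. Every language of a learnable class has one (Angluin [1]).

**Theorem 12** *Fix a finite alphabet $A$ and a threshold $k\ge3$.*

① *Equivalence of words of length at most $n$ under $x^k=x^{k+1}$ is decidable in time $O(n\log n)$.*

② *For finite $H$, a deterministic automaton for $[H]_k$ can be computed in time polynomial in the total length of $H$.*

③ *If $k\ge4$, the least number of states of a nondeterministic automaton for the class of $w$ is exactly $|\overline w|+1$.*

④ *The finitely generated languages are exactly those that have a telltale in $\mathbb{RQ}_k(A)$. They are identified in the limit by a learner that spends time $O(n\log n)$ on an example of length $n$, and whose guesses are always subsets of the target.*

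**Proof.** Part ① follows from Theorem 6 and Lemma 8.

For ②, take the union of the sets $S$ of Lemma 9 over all $w\in H$, with the same rule for transitions. The final states are the words $\overline w$ for $w\in H$.

For ③, Lemma 11 with $u=\overline w$ and $p=|\overline w|$ gives the upper bound. An automaton with fewer states that accepts anything accepts a word shorter than $\overline w$.

For ④, the set $H$ is a telltale for $[H]_k$. Conversely, let $D$ be a telltale for $L$. Then $D\subseteq[D]_k\subseteq L$, and $[D]_k$ is regular by ②. Hence $L=[D]_k$. The learner keeps the reduced forms of its examples in a trie, and guesses the union of their classes. This union is contained in the target. If the target consists of finitely many classes, the guess is correct and stays fixed once each class has been seen. □
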